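# Tail Index Estimation under Controlled Censoring: Optimal Rates for a Given Observation Time when the Mean Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necir, Guesmia and Meraghni (2026) obtained a Gaussian limit for a Nelson–Aalen tail index estimator at every proportion $0<p<1$ of uncensored extremes. We determine how far its rate can be improved, for a given total observation time $B$, when both the estimator and the censoring mechanism are free. The lifetimes have extreme-value index $\gamma_1>1$ and lie in a Hall–Welsh class with remainder $O(x^{-\rho})$. Put $\kappa=\rho/(2\rho+1)$. For known $\rho$, the minimax rate over all censoring schemes is $B^{-\kappa}$. A fixed censoring law attains this exponent, locally in $\gamma_1$, if and only if its tail agrees on the logarithmic scale with the power law giving $p=1/\gamma_1$. At that value the optimally tuned Nelson–Aalen estimator has rate $(\log B/B)^\kappa$, and for most $\rho$ no scheme chosen without knowledge of $\rho$ has a better minimax rate. If $\rho$ is also unknown to the estimator, and the censoring times are set in $r$ stages after a pilot, the adaptive rate in root mean square is exactly $(L_r(B)\log B/B)^\kappa$. Here $L_r$ is the $r$-fold iterated logarithm, bounded below by one. Corresponding results hold for quantiles with exceedance probability at most $1/B$.

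**Mathematics Subject Classification:** 62G32; 62N01; 62C20; 62L05.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent lifetimes with a continuous distribution function $F$ on $[1,\infty)$, and write $\overline F=1-F$. Unit $j$ is followed up to a censoring time $C_j$, which gives the observation
$$
Z_j=\min(X_j,C_j),\qquad \delta_j=\mathbb I_{\{X_j\le C_j\}}.
$$
The tail $\overline F$ is regularly varying with index $-1/\gamma_1$, and $\gamma_1$ is to be estimated. In the standard model, the $C_j$ form an independent sample from a law $G$ whose tail is regularly varying with index $-1/\gamma_2$. The limiting proportion of uncensored extremes and the extreme-value index of $Z_j$ are then
$$
p=\frac{\gamma_2}{\gamma_1+\gamma_2},\qquad \gamma=p\gamma_1 .
$$

Einmahl, Fils-Villetard and Guillou (2008) studied the adapted Hill estimator in this model. Product-limit estimators were developed by Worms and Worms (2014), Beirlant, Worms and Worms (2019), Bladt and Rodionov (2023), and Meraghni, Necir and Soltane (2025). The Gaussian theory of their unweighted versions needs $p>1/2$. Necir, Guesmia and Meraghni (2026), cited below as NGM, covered all $0<p<1$ by powering and truncating the Nelson–Aalen ratio. Necir (2026) treats multivariate product-limit processes over the same range.

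These papers take the censoring as given and measure accuracy against the number of units. We measure it against the total observation time
$$
T=\sum_j Z_j,
$$
and ask how much the rate of NGM can be improved by changing the estimator, the censoring mechanism, or both. For $\gamma_1>1$, their result at $p=1/\gamma_1$ already has the best possible exponent. When $\gamma_1>2$, this value lies in the strong-censoring range $p<1/2$ for which their estimator was built. The remaining improvements are logarithmic, and we find their exact orders.

Section 2 states the results for the tail index, Section 3 treats extreme quantiles, and Section 4 concludes. The proofs are in Appendices A and B.

### 1.1 Scope of the time criterion

Total time is the relevant cost when the experimenter decides when to stop each unit. An example is the running time of a randomized search algorithm, for which Gomes, Selman, Crato and Kautz (2000) estimated tail indices from runs stopped at a cutoff.

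We assume $\gamma_1>1$. If $\gamma_1<1$, a complete observation has finite mean cost, so censoring saves only a constant factor. The boundary $\gamma_1=1$ is not treated. Our lower bounds are minimax bounds, and they do not exclude faster convergence at an individual distribution.

### 1.2 Tail classes and censoring schemes

Write $\theta=1/\gamma_1$. Fix $D>0$, $0<\theta_-<\theta_0<\theta_+<1$ and $0<\rho_-<\rho_+$. For $\rho\in[\rho_-,\rho_+]$, let $\mathcal F(\rho)$ consist of the continuous $F$ with $F(1)=0$ such that, for some $\theta\in[\theta_-,\theta_+]$ and $c_F\in\mathbb R$,
$$
\log\overline F(x)=c_F-\theta\log x+e_F(x),\qquad |e_F(x)|\le Dx^{-\rho},\quad x\ge1. \tag{1}
$$
Let $F_0$ be the Pareto law with $\overline F_0(x)=x^{-\theta_0}$. The local class $\mathcal F_B(\rho)$ consists of the members of $\mathcal F(\rho)$ with $|\theta-\theta_0|\le1/\log B$. Put
$$
\kappa=\kappa(\rho)=\frac{\rho}{2\rho+1}.
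$$

A *scheme* runs in stages $0,1,2,\ldots$. At the start of each stage it chooses a finite number of new units, possibly zero, and a censoring time in $(0,\infty]$ for each. These choices are measurable functions of the earlier observations and of an auxiliary random element $U$ independent of the lifetimes. Almost surely, only finitely many units are used. An estimator is any measurable function of $U$ and the observations.

A scheme has *depth* $r$ if it uses no unit after stage $r$. Depth $\infty$ is no restriction. A sample censored by an arbitrary law $G$, including a bounded or discrete one, is a scheme of depth one with an empty stage 0.

A scheme has *budget $B$ at $F$* if
$$
\mathbb E_F\sum_j\min(Z_j,B)\le B. \tag{2}
$$
It is *feasible* if (2) holds for all $F\in\mathcal F(\rho_-)$. Condition (2) is weaker than $\mathbb E_FT\le B$. We use it so that the lower bounds also cover the samples of NGM in which $Z_j$ has infinite mean. The schemes that we construct satisfy the stronger conditions
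$$
\mathbb E_FT\le B,\qquad \mathbb P_F(T>B)\le 2/B,\qquad F\in\mathcal F(\rho_-). \tag{3}
$$

### 1.3 The powered Nelson–Aalen estimator on the time scale

Suppose that $\overline F(x)=cx^{-1/\gamma_1}\{1+dx^{-\rho}+o(x^{-\rho})\}$ with $d\ne0$. Suppose also that $\overline G$ has an expansion of the same kind, with a remainder exponent at least $\rho$. Consider the estimator of NGM with a fixed power $\beta>1$ and their automatic truncation, computed from the $k\sim n^{2\rho\gamma/(2\rho\gamma+1)}$ largest of $n$ observations. By their Theorem 3, $\sqrt k(\widehat\gamma-\gamma_1)$ converges to a normal law with variance $\gamma_1^2\beta^2/\{p(2\beta-1)\}$.

Solving $n\,\mathbb E\min(Z_1,B)\asymp B$ expresses this rate in terms of the budget.

| Censoring level | Order of $n$ | Order of the error |
|---|---|---|
| $p<1/\gamma_1$ | $B$ | $B^{-\rho\gamma/(2\rho\gamma+1)}$ |
| $p=1/\gamma_1$ | $B/\log B$ | $(\log B/B)^{\kappa}$ |
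| $p>1/\gamma_1$ | $B^{1/\gamma}$ | $B^{-\rho/(2\rho\gamma+1)}$ |

At $p=1$, the last row is the optimal complete-data rate of Hall and Welsh (1984). For $\gamma_1=4$ and $\rho=1/2$, the exponent is $1/10$ without censoring, $1/6$ at $p=1/2$, and $1/4$ at $p=1/4$. The table serves only for comparison and is not used in the proofs.

### 1.4 Earlier lower bounds and related ideas

For a complete sample of fixed size, minimax bounds are due to Hall and Welsh (1984) and Drees (2001). Adaptation to the second-order exponent was studied by Carpentier and Kim (2015) and Boucheron and Thomas (2015). From this literature we borrow the alternative whose index changes beyond a threshold, and the estimator based on two exceedance counts used by Carpentier and Kim. Comparing estimates across scales, and the logarithmic cost of adaptation under squared loss, go back to Lepski (1990) and Brown and Low (1996).

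Two of our phenomena have analogues in computer science. Luby, Sinclair and Zuckerman (1993) showed that a universal restart schedule loses a logarithmic factor in expected running time. Agarwal, Agarwal, Assadi and Khanna (2017) found an iterated-logarithm trade-off between rounds and samples in selecting the most biased coins, and our scheme uses their kind of rapidly growing retests. We know of no earlier minimax theory for the tail index in which the censoring is chosen under a time budget.

### 1.5 A staged censoring scheme

Define $L_0(B)=B$, $L_{r+1}(B)=\max\{1,\log L_r(B)\}$ and $L_\infty(B)=1$. Put
$$
\ell_r(B)=L_r(B)\log B,\qquad r\in\{1,2,\ldots,\infty\}.
$$

**Measurements.** Let $\pi=4^{-\theta}$ and $\pi(t)=\overline F(4t)/\overline F(t)$. Follow $n$ new units with censoring time $4t$, and let $N$ be the number with $Z_j>t$. The fraction $Y$ of these $N$ units that are censored estimates $\pi(t)$; we set $Y=0$ if $N=0$. Let $\vartheta(y)$ be the projection of $-\log_4y$ onto $[\theta_-,\theta_+]$.

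Stage 0 is a pilot with $n=\lceil B^{1/2}\rceil$ and $t=B^{1/4}$, and it returns $\widetilde\theta=\vartheta(Y)$. After the pilot, a *measurement at $t$ with precision $v\ge1$* is the statistic $Y$ computed from
$$
n=\lceil 2e^{2D+1}v\,t^{\widetilde\theta}\rceil
$$
new units.

**Comparisons.** For a large constant $K$, fixed in Appendix A.4, put
$$
b=\frac{B}{K\ell_r(B)},\qquad J=\lfloor\log_4b\rfloor,\qquad t_l=4^{-l}b,\quad 0\le l\le J.
$$
A *comparison of weight $w$* at an index $l\in\{1,\ldots,J\}$ is the difference of two measurements, at $t_l$ and $t_{l-1}$, both with precision $40w4^l$. It estimates $d_l=\pi(t_l)-\pi(t_{l-1})$.

**Stages.** Let $r_0$ be the largest integer in $[1,r]$ for which the $(r_0-1)$-fold iterated logarithm of $J$ is at least 4. Set $x_{r_0}=J$ and $x_s=\log x_{s+1}$ for $1\le s<r_0$. Let $g_s=1$ for $s\in\{1,r_0\}$ and $g_s=1/x_s$ otherwise. Define
$$
w_s=x_s/g_s^2,\qquad J_s=\lceil J/x_s^4\rceil,\qquad h_{r_0}=2,\qquad h_s=h_{s+1}+g_s+g_{s+1}.
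$$
Start from $A_1=\{1,\ldots,J\}$. Stage $s\le r_0$ has three steps.

1. For each $l\in A_s$, make a comparison $\widehat d_{l,s}$ of weight $w_s$.
2. Call $l$ *flagged at stage $s$* if $|\widehat d_{l,s}|>h_s2^{-l}$.
3. If $s<r_0$, let $A_{s+1}$ consist of the $J_{s+1}$ smallest flagged members of $A_s$, or all of them if there are fewer.

**Estimator.** An index $l$ is *rejected* if it belongs to $A_{r_0}$ and is flagged at stage $r_0$, or if $|\widehat d_{l,1}|>(1+\sqrt J)2^{-l}$. Let $\widehat l+1$ be the smallest rejected index, with $\widehat l=J$ if there is none. Let $Y_l$ be the stage 1 measurement at $t_l$ made for the index $\max(l,1)$. The estimator is
$$
\widehat\gamma=1/\vartheta(Y_{\widehat l}). \tag{4}
$$
Neither the scheme nor the estimator uses $\rho$.

## 2 Optimal rates over all censoring schemes

Throughout, $B$ is sufficiently large. The positive constants $c,C$ and the required size of $B$ depend only on the fixed quantities of Section 1.2, unless stated otherwise.

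**Theorem 1 (Known second-order exponent).** *Let $\rho\in[\rho_-,\rho_+]$.*

*(a) For every scheme with budget $B$ at $F_0$ and every estimator,*
$$
\sup_{F\in\mathcal F_B(\rho)}\mathbb P_F\bigl(|\widehat\gamma-\gamma_1|\ge cB^{-\kappa}\bigr)\ge\tfrac13 .
$$

*(b) There are a scheme of depth one satisfying (3), with a single censoring time after the pilot, and an estimator such that*
$$
\sup_{F\in\mathcal F(\rho)}\mathbb E_F(\widehat\gamma-\gamma_1)^2\le CB^{-2\kappa}.
$$

The censoring time in (b) depends on $B$ and $\rho$. We next ask which fixed censoring laws reach the same exponent.

Let $G$ be any law on $[1,\infty]$. Observe units one after another, with independent censoring times drawn from $G$, and halt when the total time reaches $B$. Call $G$ *efficient at $(\theta_0,\rho)$* if, for every $\varepsilon>0$, there are estimators with
$$
\sup_{F\in\mathcal F_B(\rho)}\mathbb P_F\bigl(|\widehat\gamma-\gamma_1|>B^{-\kappa+\varepsilon}\bigr)\longrightarrow0,\qquad B\to\infty .
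$$

**Theorem 2 (Efficient censoring laws).** *Let $\rho\in[\rho_-,\rho_+]$. The law $G$ is efficient at $(\theta_0,\rho)$ if and only if*
$$
\frac{\log\overline G(x)}{\log x}\longrightarrow\theta_0-1,\qquad x\to\infty. \tag{5}
$$

For regularly varying $\overline G$, condition (5) says that $p=1/\gamma_1$ at $F_0$. Heavy-tailed censoring, an assumption in NGM, is therefore forced on the logarithmic scale by efficiency.

The rate of NGM at $p=1/\gamma_1$ still exceeds that of Theorem 1 by the factor $(\log B)^\kappa$. A scheme chosen without knowledge of $\rho$ must pay this factor for most $\rho$, even if the estimator knows $\rho$.

**Theorem 3 (One scheme for all exponents).** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every scheme with budget $B$ at $F_0$, and for all $\rho\in[\rho_-,\rho_+]$ outside a set of Lebesgue measure at most $\varepsilon$,*
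$$
\inf_{\widehat\gamma}\ \sup_{F\in\mathcal F_B(\rho)}\mathbb P_F\Bigl\{|\widehat\gamma-\gamma_1|\ge c_\varepsilon(\log B/B)^{\kappa(\rho)}\Bigr\}\ge\tfrac13 .
$$
*The exceptional set may depend on the scheme and on $B$.*

The main result concerns the case in which the estimator does not know $\rho$ either. Define
$$
\mathcal R_r(B)=\inf\ \sup_{\rho_-\le\rho\le\rho_+}\ \sup_{F\in\mathcal F(\rho)}\Bigl(\frac{B}{\ell_r(B)}\Bigr)^{2\kappa(\rho)}\mathbb E_F(\widehat\gamma-\gamma_1)^2,
$$
where the infimum is over all feasible schemes of depth $r$ and all estimators.

**Theorem 4 (Exact adaptive rates).** *Uniformly in $r\in\{1,2,\ldots,\infty\}$,*
$$
c\le\mathcal R_r(B)\le C .
$$
*The upper bound is attained by the scheme of Section 1.5, which satisfies (3). The lower bound also holds, with $\mathcal F_B(\rho)$ in place of $\mathcal F(\rho)$, for schemes of depth $r$ that have an empty stage 0 and are only required to have budget $B$ at $F_0$.*

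**Interpretation of the logarithms.** Ignorance of $\rho$ divides the effective budget by $\log^2B$ at depth one, by $\log B\,\log\log B$ at depth two, and by $\log B$ for fully sequential schemes. The factor $\log B$ arises because the time must be shared among that many scales. The factor $L_r(B)$ is the cost of confirming an apparent departure from the Pareto shape. Let $\log^*B$ be the least $r$ with $L_r(B)=1$. Since the constants do not depend on $r$, depth $\log^*B-O(1)$ is necessary and sufficient for the sequential rate.

**Remark 2.1 (Comparison with NGM).** NGM leave open the joint choice of the threshold, the truncation and the power. The last assertion of Theorem 4, with $r=1$, applies to every data-driven choice and every law $G$, even one tailored to $\theta_0$. No such procedure improves on $(\log^2B/B)^\kappa$ in root mean square uniformly in $\rho$. With sequential censoring, the estimator (4) attains $(\log B/B)^\kappa$ without knowing $\rho$. This is the best rate in the table of Section 1.3, where both $p$ and $k$ are chosen by an oracle.

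**Remark 2.2 (Exact second-order conditions).** The laws used in the lower bounds are eventually Pareto, whereas NGM assume a nondegenerate second-order term. The distinction does not affect the bounds. Multiplying the survival functions by $\exp\{\epsilon(x^{-\rho}-1)\}$ gives laws of the form in Section 1.3, which remain in $\mathcal F_B(\rho)$ for small $\epsilon>0$ by the proof of Lemma 1(i). For a fixed scheme, the law of the data changes by $o(1)$ in total variation as $\epsilon\downarrow0$, because only finitely many units are used.

## 3 Extreme quantile estimation

Let $q_\nu=\inf\{x:\overline F(x)\le\nu\}$. Each of our tail index estimators is computed from one selected measurement. Let $\widehat t$ be its threshold, and put $\widehat S=\max(N,1)/n$, where $N$ and $n$ are its counts. As in Section 3 of NGM, we extrapolate by the Weissman formula
$$
\widehat q_\nu=\widehat t\,(\widehat S/\nu)^{\widehat\gamma}. \tag{6}
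$$

**Theorem 5 (Optimal rates for extreme quantiles).** *Let $0<\nu\le1/B$. Theorems 1, 3 and 4 remain true, with constants independent of $\nu$, when the error $\widehat\gamma-\gamma_1$ is replaced by*
$$
\frac{\log(\widehat q_\nu/q_\nu)}{\log(1/\nu)} .
$$
*The lower bounds hold for all positive estimators $\widehat q_\nu$. The upper bounds are attained by (6).*

## 4 Conclusion

For $\gamma_1>1$ and a given observation time, the result of NGM at $p=1/\gamma_1$ has the optimal minimax exponent among all estimators and censoring schemes. Its logarithmic factor can be removed if the censoring uses $\rho$, and otherwise it is unavoidable for most $\rho$. Data-driven tuning costs a further factor $L_r(B)^\kappa$ in root mean square, which disappears under sequential censoring. The exact constants, the boundary $\gamma_1=1$, and the adaptive rates at a fixed confidence level are not determined here.

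## Appendix A. Proofs of the main results

The proofs use Lemmas 1–5 of Appendix B. All lower bounds compare $F_0$ with the law
$$
\overline F_1(x)=x^{-\theta_0}\max(1,x/t)^{-\eta},\qquad \eta=\omega t^{-\rho},\quad 0<\omega\le\rho_-D. \tag{7}
$$
In each application, $\omega$ is fixed and $t$ lies between a positive power of $B$ and $B$. Hence $\eta\le\min(1/\log B,\theta_+-\theta_0)$ for large $B$.

For a given scheme, write $\mathbb P_0,\mathbb P_1$ for the two laws of the data. Let $\mathcal G_s$ be generated by $U$ and the stages up to $s$, with $\mathcal G_{-1}=\sigma(U)$. Let $\Lambda_s$ be the density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal G_s$. Define
$$
M(x)=\mathbb E_0\#\{j:C_j>x\},\qquad W(t)=t\int_t^\infty x^{-\theta_0-1}M(x)\,dx,
$$
$$
i(z)=\frac{\eta^2}{\theta_0}\int_t^{\max(z,t)}x^{-\theta_0-1}dx .
$$
Let $I_s$ be the sum of $i(C_j)$ over the units of stages $0,\ldots,s$, and let $I$ be the sum over all units. Note that $I_s$ is $\mathcal G_{s-1}$-measurable.

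For the upper bounds, let $\Omega=\{|\widetilde\theta-\theta|\le1/\log B\}$. The losses are bounded, and $\mathbb P_F(\Omega^c)\le B^{-4}$ by Lemma 4. We therefore compute risks conditionally on a pilot outcome in $\Omega$. Since $1/\vartheta$ is Lipschitz and $1/\vartheta(\pi)=\gamma_1$, it suffices to bound the error in estimating $\pi$.

### A.1 Proof of Theorem 1: Known second-order exponent

Take $t=B^{1/(2\rho+1)}$, so that $\eta=\omega B^{-\kappa}$. Lemmas 1(ii) and 2(i) give
$$
\mathbb E_0I=\frac{\eta^2W(t)}{\theta_0t}\le\frac{2\omega^2}{\theta_0^2}.
$$
This is at most $1/4$ for small $\omega$, and Lemma 1(ii) proves (a).

For (b), follow the pilot by one measurement $Y$ at the same $t$, with precision $v=c_0B/t=c_0B^{2\kappa}$. Here $c_0$ is the constant of Lemma 5, which gives (3). Put $\widehat\gamma=1/\vartheta(Y)$. By Lemma 4,
$$
\mathbb E(Y-\pi)^2\le 4/v+8D^2t^{-2\rho}\le CB^{-2\kappa}.\qquad\square
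$$

### A.2 Proof of Theorem 2: Efficient censoring laws

Let $C_j'$ be the draws from $G$, and put $Z_j'=\min(X_j,C_j')$. Define
$$
\mu(x)=\mathbb E_0\min(Z_1',x),\qquad f(x)=x^{1-\theta_0}\overline G(x).
$$
For $x\ge1$ we have $1\le\mu(x)\le x$ and $f(x)\le\mu(x)$.

*Necessity.* The number of units used is the bounded stopping time $\sigma=\min\{j:Z_1'+\cdots+Z_j'\ge B\}$. Since $\sum_{j\le\sigma}\min(Z_j',B)\le2B$, Wald's identity gives $\mathbb E_0\sigma\le2B/\mu(B)$. The event $\{\sigma\ge j\}$ is independent of $C_j'$, so $M(x)\le\overline G(x)\,\mathbb E_0\sigma$. Therefore
$$
W(t)\le\frac{2Bf(t)}{\theta_0\,\mu(B)} .
$$

Fix $\epsilon\in(0,1)$. In (7), take $\omega=\rho_-D$ and $t=B^\alpha$ with $\alpha=(1-\epsilon)/(2\rho+1)$, so that $\eta=\omega B^{-\kappa+\kappa\epsilon}$. If $G$ is efficient, some estimator has error below $\eta/2$ with probability tending to one under both laws. By Lemma 1(ii), $\mathbb E_0I>1/4$ for all large $B$, so $W(t)\ge cB^{1-\epsilon}$. Thus
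$$
\mu(B^\alpha)\ge f(B^\alpha)\ge c\,\mu(B)B^{-\epsilon}. \tag{8}
$$

Let $\lambda=\limsup_{x\to\infty}\log\mu(x)/\log x\in[0,1]$. By (8), $\lambda\le\lambda/(2\rho+1)+\epsilon$. Letting $\epsilon\downarrow0$ gives $\lambda=0$, and hence $\limsup\log f(x)/\log x\le0$. Since $\mu(B)\ge1$, (8) also gives $\liminf\log f(x)/\log x\ge-\epsilon/\alpha$. Letting $\epsilon\downarrow0$ proves (5).

*Sufficiency.* Assume (5), and let $0<\varepsilon<\kappa$. By (1), the ratio $\overline F/\overline F_0$ is bounded above and below on $[1,B]$, uniformly over $\mathcal F_B(\rho)$. Hence $\mathbb E_F\min(Z_1',B)=B^{o(1)}$. By Markov's inequality, the first $n=\lfloor B^{1-\varepsilon}\rfloor$ units are completed before time $B$ with probability tending to one.

Put $t=B^{1/(2\rho+1)}$ and $N(x)=\#\{j\le n:Z_j'>x\}$. The binomial variables $N(t)$ and $N(4t)$ have means $B^{2\kappa-\varepsilon+o(1)}$. By Chebyshev's inequality, uniformly in $F$,
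$$
\frac{N(4t)\,\overline G(t)}{N(t)\,\overline G(4t)}=\pi(t)+O_{\mathbb P}\bigl(B^{-\kappa+\varepsilon/2+o(1)}\bigr).
$$
Lemma 4(i) gives $|\pi(t)-\pi|\le2DB^{-\kappa}$. Applying $1/\vartheta$ to the left side yields the required estimator. $\square$

### A.3 Proof of Theorem 3: One scheme for all exponents

For each $\rho$, take $t=(B/\log B)^{1/(2\rho+1)}$, so that $\eta=\omega(\log B/B)^{\kappa(\rho)}$. Lemma 2(ii) with $\ell=\log B$ gives
$$
\int_{\rho_-}^{\rho_+}\mathbb E_0I\,d\rho\le C\omega^2 .
$$
The set of $\rho$ with $\mathbb E_0I>1/4$ therefore has measure at most $4C\omega^2$, which is at most $\varepsilon$ for small $\omega$. Lemma 1(ii) applies to every other $\rho$. $\square$

### A.4 Proof of Theorem 4: Exact adaptive rates

**Lower bound.** Put
$$
\ell=\ell_r(B),\qquad \bar\rho=\tfrac12(\rho_-+\rho_+),\qquad a=\min\{\tfrac14,\ \kappa(\rho_+)-\kappa(\bar\rho)\}.
$$
Take $t=(B/\ell)^{1/(2\rho+1)}$, so that $\eta=\omega(\ell/B)^{\kappa(\rho)}$. By Lemma 2(ii), some $\rho\in[\rho_-,\bar\rho]$ satisfies $\mathbb E_0I\le C\omega^2L_r(B)$. Choose $\omega$ so small that $C\omega^2\le a/1024$.

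If stage 0 is empty, then $I_0=0$. If the scheme is feasible, Lemma 2(iii) gives $\mathbb E_0I_0\le C\ell\,t^{\theta_--\theta_0}\le1/16$. In both cases Lemma 3 applies.

Let $A=\{|\widehat\gamma-1/(\theta_0+\eta)|<\eta/2\}$. If $\mathbb P_1(A)<1/2$, the normalized risk at $F_1\in\mathcal F_B(\rho)$ is at least $\omega^2/8$. Otherwise Lemma 3 gives $\mathbb P_0(A)\ge B^{-a}/32$. On $A$, the error under $F_0$ exceeds $\eta/2$. Since $F_0\in\mathcal F_B(\rho_+)$, its normalized risk is at least
$$
\Bigl(\frac B\ell\Bigr)^{2\kappa(\rho_+)}\frac{\eta^2}{4}\,\frac{B^{-a}}{32}\ \ge\ \frac{\omega^2}{128}\Bigl(\frac{B}{\ell^2}\Bigr)^{a}\ \ge\ \frac{\omega^2}{128}.
$$

**Upper bound.** Since $x_1\ge4$ and $x_{s+1}=e^{x_s}$, we have $\sum_s1/x_s\le1/2$. Consequently
$$
\sum_s\frac1{w_s}\le\frac12,\qquad h_s\le7,\qquad h_s-h_{s'}\ge g_s+g_{s'}\quad(s<s').
$$
Also $J\le\log B$, and the definition of $r_0$ gives $x_1\le e^4L_r(B)$.

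*Observation time.* Stage 1 uses total weight $Jx_1$. A stage $1<s<r_0$ uses at most $J_sw_s\le J/x_s+x_s^3$. If $r_0>1$, the last stage uses at most $J$. The total weight is thus at most
$$
Jx_1+\tfrac32J+2(\log J)^3\le C_2\,\ell_r(B),
$$
with an absolute constant $C_2$. A comparison of weight $w$ contributes $200wb$ to the sum $\sum vt$ in Lemma 5. With $K=\max(16,\,200C_2/c_0)$, that lemma gives (3).

*Setup.* Let $F\in\mathcal F(\rho)$. Given the pilot, we may generate independent comparisons $\widehat d_{l,s}$ for all pairs $(l,s)$ in advance, and let the scheme read those it requests. Every index is then either flagged or not flagged at every stage. By Lemma 4(iii),
$$
\mathbb P\bigl(|\widehat d_{l,s}-d_l|>u2^{-l}\bigr)\le4e^{-10w_su^2},\qquad u>0. \tag{9}
$$

Let $l_*$ be the largest $l\in\{0,\ldots,J\}$ with $4Dt_l^{-\rho}\le2^{-l}$; the index 0 qualifies for large $B$. The inequality holds for all smaller indices too. By Lemma 4(i),
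$$
|\pi(t_{l_*})-\pi|\le2^{-l_*},\qquad |d_l|\le2^{-l}\quad(1\le l\le l_*).
$$
If $l_*<J$, maximality gives $2^{-(l_*+1)(2\rho+1)}<4Db^{-\rho}$. If $l_*=J$, then $2^{-l_*}\le2b^{-1/2}$. In either case,
$$
2^{-l_*}\le Cb^{-\kappa}. \tag{10}
$$

*Stopping too early.* An index $l\le l_*$ can be rejected only if its comparison error exceeds $2^{-l}$ at stage $r_0$, or exceeds $\sqrt J\,2^{-l}$ at stage 1. By (9),
$$
\mathbb P(\widehat l<l_*)\le8Je^{-10J}\le4^{-J}\le 4^{-l_*}. \tag{11}
$$

*Erratic indices.* For $s<r_0$, call an index *$s$-erratic* if it is flagged at stage $s$ and not flagged at some stage $s'>s$. Since $h_s-h_{s'}\ge g_s+g_{s'}$, such an index $l$ has comparison error above $g_j2^{-l}$ at some stage $j\ge s$. By (9), this has probability at most
$$
\sum_{j\ge s}4e^{-10x_j}\le8x_{s+1}^{-10}.
$$
These events are independent for different indices.

Write $x=x_{s+1}\ge e^4$ and $q=J_{s+1}\ge J/x^4$. The probability that at least $q$ indices are $s$-erratic is at most
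$$
\binom Jq(8x^{-10})^q\le(8e\,x^{-6})^q\le x^{-5q}\le\frac1{xJ}.
$$
The last step uses $(x^4)^q\ge qx^4\ge J$. Let $\mathcal E$ be the event that at least $J_{s+1}$ indices are $s$-erratic for some $s<r_0$. Summing over $s$ gives $\mathbb P(\mathcal E)\le1/J$.

We claim that
$$
\{l\text{ is flagged at every stage}\}\cap\{\widehat l\ge l\}\subset\mathcal E. \tag{12}
$$
On the event on the left, no index up to $l$ is rejected. The index $l$ was therefore removed by the size limit in step 3. Hence, for some $s<r_0$, the set $A_{s+1}$ has $J_{s+1}$ members, all smaller than $l$. Take the largest such $s$, and let $j\in A_{s+1}$. Then $j$ is flagged at stage $s$.

Let $s'>s$ be the last stage with $j\in A_{s'}$, and suppose that $j$ is flagged at stage $s'$. If $s'=r_0$, then $j$ is rejected, which is impossible. If $s'<r_0$, then $A_{s'+1}$ has $J_{s'+1}$ members, all smaller than $j$, which contradicts the choice of $s$. Thus every member of $A_{s+1}$ is $s$-erratic, and (12) follows.

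*Stopping too late.* We show that
$$
d_l^2\,\mathbb P(\widehat l\ge l)\le256\cdot4^{-l},\qquad1\le l\le J. \tag{13}
$$
Put $\Delta=2^l|d_l|$. The bound is trivial if $\Delta\le16$, so let $\Delta>16$. By (9), the probability that some comparison at $l$ has error above $|d_l|/2$ is at most
$$
\sum_s4e^{-5w_s\Delta^2/2}\le\sum_s\frac{2}{w_s\Delta^2}\le\Delta^{-2}.
$$
Outside this event, $l$ is flagged at every stage, because $\Delta/2>h_s$.

If $\Delta>2(1+\sqrt J)$, then $l$ is also rejected through its first comparison, so $\mathbb P(\widehat l\ge l)\le\Delta^{-2}$. Otherwise $\Delta^2\le16J$, and (12) gives $\mathbb P(\widehat l\ge l)\le\Delta^{-2}+1/J\le17\Delta^{-2}$. This proves (13).

*The risk.* Put
$$
V=2^{-l_*}+\sum_{l>l_*}|d_l|\,\mathbb I_{\{\widehat l\ge l\}} .
$$
By (13) and Minkowski's inequality, $\|V\|_2\le17\cdot2^{-l_*}$. Telescoping gives
$$
|\pi(t_l)-\pi|\le V,\qquad l_*\le l\le\widehat l. \tag{14}
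$$
Therefore
$$
|Y_{\widehat l}-\pi|\le\mathbb I_{\{\widehat l<l_*\}}+V+\sum_{l\ge l_*}|Y_l-\pi(t_l)| .
$$
Lemma 4(iii) gives $\|Y_l-\pi(t_l)\|_2\le2^{-l}$. Together with (10) and (11), this yields
$$
\|Y_{\widehat l}-\pi\|_2\le20\cdot2^{-l_*}\le C\{\ell_r(B)/B\}^{\kappa}.\qquad\square
$$

### A.5 Proof of Theorem 5: Extreme quantiles

**Lower bounds.** Since $t\le B\le1/\nu$, the quantiles of $F_0$ and $F_1$ exceed $t$. Their logarithms are
$$
\frac{\log(1/\nu)}{\theta_0}\qquad\text{and}\qquad\frac{\log(1/\nu)+\eta\log t}{\theta_0+\eta}.
$$
The difference is
$$
\frac{\eta\{\log(1/\nu)-\theta_0\log t\}}{\theta_0(\theta_0+\eta)}\ge(1-\theta_0)\,\eta\log(1/\nu).
$$
The lower bounds in A.1, A.3 and A.4 use the target only through its separation under $F_0$ and $F_1$. They therefore apply to $\log q_\nu/\log(1/\nu)$, with separation $(1-\theta_0)\eta$.

**Upper bounds.** We have $1\le\widehat t\le B$ and $c/B\le\widehat S\le1$, so the normalized error is bounded. From (1) and $\overline F(q_\nu)=\nu$,
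$$
\log\frac{\widehat q_\nu}{q_\nu}=(\widehat\gamma-\gamma_1)\log\frac{\overline F(\widehat t)}{\nu}+\widehat\gamma\log\frac{\widehat S}{\overline F(\widehat t)}+\gamma_1\{e_F(\widehat t)-e_F(q_\nu)\}. \tag{15}
$$
By Lemma 4(i), $|\log(\overline F(\widehat t)/\nu)|\le C\log(1/\nu)$ and $q_\nu\ge cB$. In particular, $|e_F(q_\nu)|\le CB^{-\rho}$.

For a binomial variable $N$ with mean $m\ge2$,
$$
\mathbb E\log^2\{\max(N,1)/m\}\le 4/m+e^{-m/8}\log^2m\le C/m. \tag{16}
$$
Here we used $|\log y|\le2|y-1|$ for $y\ge1/2$, and the Chernoff bound for $\{N<m/2\}$. By Lemma 4(iii), a measurement with precision $v$ has $m\ge2v$.

For the scheme of Theorem 1, $|e_F(\widehat t)|\le DB^{-\kappa}$ and $v=c_0B^{2\kappa}$. The claim follows from (15) and (16).

For the scheme of Theorem 4, the event $\{\widehat l<l_*\}$ contributes at most $C4^{-l_*}$ to the risk, by (11). On its complement, bound $|\log(\widehat S/\overline F(\widehat t))|$ by the sum of the corresponding terms over all $l\ge l_*$. By (16), this sum has $L^2$ norm at most $C2^{-l_*}$. Finally,
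$$
e_F(t_{l-1})-e_F(t_l)=\log\{\pi(t_l)/\pi\},\qquad \pi(t_l)\ge e^{-2D}/4 .
$$
Hence (14) gives $|e_F(\widehat t)|\le CJV\le CV\log(1/\nu)$ on $\{\widehat l\ge l_*\}$. Substituting in (15) and using (10) completes the proof. $\square$

## Appendix B. Auxiliary results

Lemmas 1–3 use the notation and the restrictions introduced with (7).

**Lemma 1 (Two-point comparison).**

*(i) The laws $F_0,F_1$ belong to $\mathcal F_B(\rho)$, and their extreme-value indices differ by at least $\eta$.*

*(ii) We have $\mathbb E_0I=\eta^2W(t)/(\theta_0t)$. If $\mathbb E_0I\le1/4$, then $|\mathbb P_0(A)-\mathbb P_1(A)|\le1/4$ for every event $A$. In that case every estimator has error at least $\eta/2$ with probability at least $3/8$ under one of the two laws.*

*(iii) Under $\mathbb P_1$, the sequence $\Lambda_se^{-I_s}$ is a supermartingale with initial value 1 at $s=-1$.*

*Proof.* For $F_1$, take $\theta=\theta_0+\eta$ and $c_F=\eta\log t$ in (1). Since $\log y\le y^\rho/(e\rho)$,
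$$
|e_{F_1}(x)|=\eta\log_+(t/x)\le(D/e)\,x^{-\rho}.
$$
The indices differ by $\eta/\{\theta_0(\theta_0+\eta)\}\ge\eta$. This proves (i).

A unit with censoring time $z$ has log-likelihood ratio
$$
\xi=\delta\,\mathbb I_{\{Z>t\}}\log(1+\eta/\theta_0)-\eta\log_+(Z/t).
$$
It vanishes if $z\le t$. For $z>t$, direct integration gives
$$
\mathbb E_0(-\xi)=\{\eta-\theta_0\log(1+\eta/\theta_0)\}\int_t^zx^{-\theta_0-1}dx\le\tfrac12i(z),
$$
$$
\mathbb E_1e^{\xi}=\mathbb E_0e^{2\xi}=1+\frac{\eta^2}{\theta_0}\int_t^zx^{-\theta_0-1}(x/t)^{-2\eta}dx\le e^{i(z)}.
$$
Given $\mathcal G_{s-1}$, the units of stage $s$ are independent and their censoring times are fixed. Thus $\Lambda_s/\Lambda_{s-1}$ is the product of their factors $e^\xi$, and the second bound proves (iii).

The formula for $\mathbb E_0I$ follows from Fubini's theorem. By the first bound and the chain rule, the Kullback–Leibler divergence of $\mathbb P_0$ from $\mathbb P_1$ on each $\mathcal G_s$ is at most $\mathbb E_0I/2$. Pinsker's inequality bounds the total variation distance by $(\mathbb E_0I)^{1/2}/2$ on each $\mathcal G_s$, and hence on the $\sigma$-field they generate. Finally, the events that $\widehat\gamma$ is closer than $\eta/2$ to each of the two indices are disjoint. When $\mathbb E_0I\le1/4$, the two error probabilities therefore sum to at least $3/4$. $\square$

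**Lemma 2 (Division of time among scales).** *Suppose that the scheme has budget $B$ at $F_0$.*

*(i) Both $\sup_{1\le t\le B}W(t)$ and $\int_1^BW(t)\,dt/t$ are at most $2B/\theta_0$.*

*(ii) If $1\le\ell\le\log^2B$ and $t=t(\rho)=(B/\ell)^{1/(2\rho+1)}$, then*
$$
\int_{\rho_-}^{\rho_+}\mathbb E_0I\,d\rho\le\frac{C\omega^2\ell}{\log B}.
$$

*(iii) If the scheme is feasible and $1\le t\le B$, then $\mathbb E_0I_0\le\theta_0^{-2}\eta^2B\,t^{\theta_--\theta_0-1}$.*

*Proof.* Each censoring time is chosen before its lifetime is seen, so
$$
\mathbb E_0\#\{j:Z_j>x\}=x^{-\theta_0}M(x),\qquad x\ge1.
$$
The left side is nonincreasing in $x$, and by (2) its integral over $[0,B]$ is at most $B$. Hence
$$
\int_1^Bx^{-\theta_0}M(x)\,dx\le B,\qquad x^{1-\theta_0}M(x)\le B\quad(1\le x\le B). \tag{17}
$$
In particular, $M(x)\le B^{\theta_0}$ for $x\ge B$, so
$$
W(t)\le t\int_t^Bx^{-\theta_0-1}M(x)\,dx+t/\theta_0 .
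$$
Both bounds in (i) follow from (17), the second by Fubini's theorem.

In (ii), $\mathbb E_0I=\omega^2\ell\,W(t(\rho))/(\theta_0B)$. Moreover,
$$
\Bigl|\frac{d\log t(\rho)}{d\rho}\Bigr|=\frac{2\log(B/\ell)}{(2\rho+1)^2}\ge c\log B .
$$
Change variables and apply (i).

For (iii), let $M_0(x)$ be the expected number of stage 0 units with $C_j>x$. This function does not depend on $F$. The argument for (17), applied to the Pareto law with exponent $\theta_-$, gives $M_0(t)\le Bt^{\theta_--1}$. Since $\mathbb E_0I_0\le\theta_0^{-2}\eta^2t^{-\theta_0}M_0(t)$, the claim follows. $\square$

**Lemma 3 (Tests with a limited number of stages).** *Let $0<a\le1/4$. Suppose that the scheme has depth $r\in\{1,2,\ldots,\infty\}$, that $\mathbb E_0I_0\le1/16$, and that $\mathbb E_0I\le aL_r(B)/1024$. Then $\mathbb P_1(A)\ge1/2$ implies $\mathbb P_0(A)\ge B^{-a}/32$.*

*Proof.* Put $K_1=aL_r(B)$. If $K_1<256$, then $\mathbb E_0I<1/4$, and Lemma 1(ii) gives $\mathbb P_0(A)\ge1/4$. Assume now that $K_1\ge256$, so that $r$ is finite. Set $K_0=1$ and $K_{s+1}=e^{2K_s}$ for $s\ge1$.

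The numbers $y_s=K_s/a$, $s\ge1$, satisfy $1/a\le y_s\le e^{y_s/2}$. Hence $y_{s+1}=a^{-1}e^{2ay_s}\le e^{y_s}$. Since $y_1=L_r(B)>1$, iteration gives $y_r\le\log B$, that is, $K_r\le a\log B$.

By Lemma 1(iii) and the maximal inequality for nonnegative supermartingales,
$$
\mathbb P_1\bigl(\Lambda_s\le8e^{I_s}\text{ for all }s\bigr)\ge7/8 .
$$
The variable $I_0$ has the same law under both measures, so $\mathbb P_1(I_0>K_0)\le1/16$. Since $I_{s+1}$ is $\mathcal G_s$-measurable,
$$
\mathbb P_1\bigl(\Lambda_s\le8e^{K_s},\ I_{s+1}>K_{s+1}\bigr)\le8e^{K_s}\,\mathbb P_0(I>K_{s+1})\le\frac{K_1e^{K_s}}{128K_{s+1}} .
$$
The sum of these bounds over $s\ge0$ is
$$
\frac e{128}+\frac{K_1}{128}\sum_{s\ge1}e^{-K_s}<\frac1{16}.
$$
Outside events of total $\mathbb P_1$-probability at most $1/4$, induction therefore gives $I_s\le K_s$ and $\Lambda_s\le8e^{K_s}$ for all $s\le r$. In particular, $\mathbb P_1(\Lambda_r\le8B^a)\ge3/4$. Consequently
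$$
\mathbb P_0(A)\ge\frac{\mathbb P_1(A\cap\{\Lambda_r\le8B^a\})}{8B^a}\ge\frac{B^{-a}}{32}.\qquad\square
$$

**Lemma 4 (Accuracy of the measurements).** *Let $F\in\mathcal F(\rho)$.*

*(i) For $x\ge1$, we have $e^{-2D}\le x^\theta\overline F(x)\le e^{2D}$ and $|\pi(x)-\pi|\le2Dx^{-\rho}$.*

*(ii) $\mathbb P_F(\Omega^c)\le B^{-4}$.*

*(iii) Given a pilot outcome in $\Omega$, a measurement at $t\in[1,B]$ with precision $v\ge1$ satisfies $n\overline F(t)\ge2v$ and*
$$
\mathbb P(|Y-\pi(t)|>u)\le2e^{-vu^2}\quad(u>0),\qquad \mathbb E\{Y-\pi(t)\}^2\le2/v .
$$
*Its expected observation time is at most $C_1vt$, for a constant $C_1$.*

*Proof.* Taking $x=1$ in (1) gives $|c_F|\le D$, which proves the first bound in (i). For the second, note that $|\log\pi(x)-\log\pi|\le2Dx^{-\rho}$ and that both $\pi(x)$ and $\pi$ are at most one.

Given $N$, the variable $NY$ is binomial with parameters $N$ and $\pi(t)$. For $0<u<1$, Hoeffding's inequality and the bound $1-e^{-2u^2}\ge u^2/2$ give
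$$
\mathbb P(|Y-\pi(t)|>u)\le2\,\mathbb Ee^{-2Nu^2}\le2\exp\{-n\overline F(t)u^2/2\}. \tag{18}
$$
For $u\ge1$ the probability is zero.

For the pilot, $n\overline F(t)\ge e^{-2D}B^{1/4}$ and $|\pi(t)-\pi|\le2DB^{-\rho_-/4}$. Since $\vartheta$ is Lipschitz, (18) yields $\mathbb P_F(\Omega^c)\le2\exp(-cB^{1/4}/\log^2B)$. This proves (ii).

On $\Omega$ we have $e^{-1}\le t^{\widetilde\theta-\theta}\le e$, so $n\overline F(t)\ge2v$ and $n\le Cvt^\theta$. The tail bound follows from (18), and the second moment bound follows by integration. The time bound follows from
$$
\mathbb E\min(X,4t)\le\frac{e^{2D}(4t)^{1-\theta}}{1-\theta_+}.\qquad\square
$$

**Lemma 5 (Total observation time).** *Put $c_0=1/(8C_1)$. Suppose that, after the pilot, a scheme makes only measurements with $v\ge1$ and $1\le t\le B/(16\log B)$. If the sum of $vt$ over these measurements never exceeds $c_0B$, then (3) holds.*

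*Proof.* The pilot takes time at most $8B^{3/4}\le B/2$. Let $T'$ be the time used afterwards. Each measurement has $n\le Cvt$ units, each followed for time at most $B$. Hence $T'\le CB^2$ for every outcome.

Condition on a pilot outcome in $\Omega$. By Lemma 4(iii), the conditional mean times of the successive stages sum to at most $B/8$. With Lemma 4(ii), this gives
$$
\mathbb E_FT\le B/2+B/8+CB^{-2}\le B .
$$

Each unit after the pilot takes time at most $z=B/(4\log B)$. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning on the stages gives $\mathbb E\,e^{T'/z}\le e^{B/(4z)}$ on $\Omega$. Hence $\mathbb P(T'>B/2)\le e^{-B/(4z)}=1/B$ on $\Omega$. Adding $\mathbb P_F(\Omega^c)$ completes the proof. $\square$
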